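# Discontinuous Resource-Induced Phase Transitions in Nonlinear Networks with Additive Sensory Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy memory improves the estimation of a changing environment, but it is costly to operate. Tottori and Kobayashi found that the best linear one-variable memory for an Ornstein–Uhlenbeck signal switches on discontinuously as resources grow. This Letter asks whether the jump survives in larger and nonlinear circuits, and in other environments. We treat quadratic costs and networks with additive sensory input, whose size, input nonlinearity, recurrent dynamics, and readout are arbitrary. First, for an Ornstein–Uhlenbeck signal and a Gaussian sensor, no such network beats the best linear one-variable memory, and a cubic equation gives the exact phase boundary. Second, in every stationary environment that satisfies a short-range coupling condition and has sub-Gaussian posteriors, memory can only appear discontinuously. Third, for Gaussian sensors and Gaussian environments with correlations decaying as $t^{-\alpha}$, a transition exists if and only if $\alpha>1/2$. An example shows that the additivity of the input cannot be dropped.

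---

*Introduction.—* An organism can respond to its present sensory signal alone, or it can pay to maintain a memory of earlier signals. Human subjects appear to use memory mainly at intermediate sensory uncertainty [4]. A basic question is whether memory becomes worthwhile gradually or all at once as resources increase [2]. If no cheap memory is useful, memory cannot evolve through a sequence of small improvements.

Tottori and Kobayashi formulated this question as an optimal control problem and observed a discontinuous and nonmonotonic transition numerically [2,3]. In Ref. [1], they explained these features by analyzing linear controls of one memory variable, and suggested that discontinuity may be typical of resource-limited information processing.

Three questions remain. First, the linear control is only known to satisfy a stationarity condition. The problem is nonconvex, and in such problems nonlinear strategies can be better [5]. Second, the boundary at which memory becomes optimal was not obtained analytically, even for linear controls. Third, the analysis concerns one environment and one sensor.

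This Letter answers these questions for networks in which the sensory signal enters as an additive drive. In the model of Ref. [1], we prove that the linear one-variable strategy is globally optimal among all such networks, and we solve for the phase diagram. We then identify a mechanism that forces discontinuity in a wide class of short-range environments, without any linearity of the network. Finally, for Gaussian environments with power-law correlations, we determine when the transition disappears.

*Model.—* The model of Ref. [1] has state noise $D$, observation noise $E$, memory noise $F$, error weight $Q$, and control weight $M$. We measure the state in units of $\sqrt{D/2}$, the memory in units of $\sqrt{F/2}$, and the objective in units of $MF/2$. Two parameters remain:

$$s:=2E/D,\qquad \delta:=QD/MF.$$

The stationary environment and the observation are

$$dx_t=-x_t\,dt+\sqrt2\,d\omega_t,\qquad y_t\sim\mathcal N(x_t,s). \tag{1}$$

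We allow a memory $z_t\in\mathbb R^N$ of any dimension. An **additive network** consists of a measurable estimator $\hat x(y,z)$ and a control

$$v(y,z)=g(y)+f(z), \tag{2}$$

where $g(y_t)$ is square integrable and $f$ is locally Lipschitz. This class includes rate networks with $f(z)=-z+W\tanh z$, bistable switches, limit cycles, and layered circuits, with arbitrary tuning curves $g$. Memory variables may gate one another, but they may not gate the sensory input.

As in Refs. [1–3], the observation noise is drawn afresh at each instant. The memory is therefore driven by $\bar g(x):=\mathbb E[g(y)\mid x]$,

$$dz_t=u_t\,dt+\sqrt2\,d\xi_t,\qquad u_t:=\bar g(x_t)+f(z_t), \tag{3}$$

while the whole control $v_t=v(y_t,z_t)$ is charged. The initial memory $z_0$ is standard Gaussian, and $x$, $z_0$, and the Wiener process $\xi$ are independent. The control cost and the estimation gain are

$$J_M:=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E|v_t|^2dt,\qquad
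\Gamma:=\mathbb E\,\mathrm{Var}(x|y)-\lim_{T\to\infty}\frac1T\int_0^T\mathbb E(x_t-\hat x_t)^2dt .$$

We require that $z_t$ does not explode and that these limits exist and are finite. The memory need not reach a steady state. The objective is

$$J=J_0+J_M-\delta\,\Gamma, \tag{4}$$

where $J_0:=\delta\,\mathbb E\,\mathrm{Var}(x|y)$ is the value of the memoryless strategy.

*Theoretical Analysis.—* We begin with the environment (1). For $\ell\ge0$, define

$$X:=\ell(1+s+s\ell),\qquad C(\ell):=2X+2\sqrt{X(X+1)},\qquad G(\ell):=\frac{s^2\ell}{(1+s)(1+s+s\ell)}. \tag{5}$$

Let $C_c$ be the positive root of the cubic below, and define $\delta_c$ by

$$s\,C_c^2(C_c+1)=(1+s)^2(2C_c+3),\qquad \delta_c:=\frac{1+s}{s}\,C_c(2C_c+3). \tag{6}$$

**Theorem 1.** *Consider the environment and sensor (1). For all $s,\delta>0$ and $N\ge1$, the following hold among additive networks with $N$ variables.*

1. *The minimum of $J$ is $J_0+\min_{\ell\ge0}[C(\ell)-\delta G(\ell)]$. It is attained by $v=0$ if $\delta\le\delta_c$, and by a linear control of a single variable if $\delta\ge\delta_c$.*
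2. *Every minimizer has $J_M=0$ if $\delta<\delta_c$, and $J_M\ge C_c\ge3$ if $\delta>\delta_c$.*
3. *The set of $s$ for which $\delta>\delta_c$ is empty if $\delta\le22+10\sqrt5$. Otherwise it is an interval $(s_-,s_+)$ with $0<s_-<\sqrt5<s_+<\infty$.*

Thus neither additional variables nor nonlinearities lower the objective at any resource level. Part 3 also evaluates the critical memory noise found numerically in Ref. [2]: it is $F^\dagger=QD/[(22+10\sqrt5)M]$.

The proof [Secs. I–III in Supplemental Material] assigns to each network the Fisher information $\ell$ that the memory holds about the state. In this model, $\ell$ is the learning rate of stochastic thermodynamics [6,7]. The gain is at most $G(\ell)$. Entropy balance and the form (2) yield a family of lower bounds on the cost, which we tune to equal $C(\ell)$ on the whole optimal branch. Since $C(\ell)\propto\sqrt\ell$ and $G(\ell)\propto\ell$ for small $\ell$, the minimizer jumps.

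We next replace (1) by a general environment and sensor. Let $x_t$ be a real, measurable, stationary process with finite variance, and let $y_t$ be drawn from a fixed law that depends on $x_t$. Equations (2)–(4) are unchanged. Let $d(x,x')$ be a measurable function such that, for every square-integrable $g$,

$$|\bar g(x)-\bar g(x')|^2\le d(x,x')^2\;\mathbb E|g(y_0)-\bar g(x_0)|^2 . \tag{7}$$

It measures how well the sensor separates two states. We use two conditions.

- **(H1) Sub-Gaussian posterior.** There is $\varsigma>0$ with $\mathbb E[e^{\lambda(x-\mathbb E[x|y])}\mid y]\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$.
- **(H2) Short range.** There is a copy $(x'_t)_{t\le0}$ of the past of the environment, defined jointly with $x$ and $y_0$, that is conditionally independent of $x_0$ given $y_0$ and satisfies $\mathbb E\int_0^\infty d(x_{-t},x'_{-t})^2dt<\infty$.

Condition (H2) says that the present state can be resampled at a square-integrable change of the past. Let $J^*$ be the infimum of $J$ over additive networks of all sizes. Let $\delta_c$ be the infimum of $J_M/\Gamma$ over those with $\Gamma>0$; for the environment (1), this agrees with Eq. (6).

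**Theorem 2.** *Assume (H1) and (H2). There is a bounded function $\varphi$, depending only on the environment and the sensor, such that every additive network of every size satisfies*

$$\Gamma\le J_M\,\varphi(J_M),\qquad \lim_{\varepsilon\to0}\varphi(\varepsilon)=0. \tag{8}$$

*Hence, for every $\delta$, there is $c_\delta>0$ such that no additive network with $J_M<c_\delta$ beats the memoryless strategy. If some additive network has $\Gamma>0$, then $0<\delta_c<\infty$, and the transition is of first order: there is $\Gamma_c>0$ with*

$$J^*=J_0\quad(\delta\le\delta_c),\qquad J^*\le J_0-\Gamma_c(\delta-\delta_c)\quad(\delta\ge\delta_c). \tag{9}$$

The mechanism is that an additive drive enters the memory exactly as its intrinsic noise does. To remember its input, a network must also remember its own noise, and the information it holds about that noise is bounded by its control cost. The gain therefore contains two small factors, one for writing and one for holding [Sec. IV]. This extends the observation of Ref. [1] that the jump requires the joint optimization of two gains.

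**Theorem 3.** *Conditions (H1) and (H2) hold in the following cases.*

- *(a) $x$ is a centered Gaussian process with unit variance and continuous correlation function $\rho$, with $t_*:=\int_0^\infty\rho^2dt<\infty$, and $y\sim\mathcal N(x,s)$.*
- *(b) $x$ is redrawn from $\mathcal N(0,1)$ at Poisson times of mean spacing $t_*$, and $y\sim\mathcal N(x,s)$.*
- *(c) $x$ is an irreducible finite Markov chain, and the sensor laws of its states are mutually absolutely continuous.*

*In cases (a) and (b),*

$$\frac{(1+s)^2}{s\,t_*}\le\delta_c<\infty. \tag{10}$$

*If the condition $t_*<\infty$ in (a) is replaced by $\rho(t)\sim At^{-\alpha}$ as $t\to\infty$, with $A,\alpha>0$, then $\delta_c>0$ if and only if $\alpha>1/2$.*

By Eq. (10), memory is abandoned in cases (a) and (b) when the sensor is very good, when it is very poor, and when the environment is very volatile. For $\alpha\le1/2$, in contrast, some memory is useful at every resource level and every sensory noise [Sec. V].

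*Discussion.—* For additive networks, the transition of Refs. [1–3] is a property of the global optimum. Its discontinuity persists in change-point, finite-state, and non-Markovian Gaussian environments of short range. The barrier $c_\delta$ is present however abundant the resources are, which supports the punctuated scenario of Ref. [2] for this class of circuits.

The additive form is a real restriction. If the memory may multiply the sensory signal, the conclusions of both Theorem 1 and Eq. (8) can fail [Sec. VI]. Linear controls are therefore not optimal among all functions $v(y,z)$, and we do not solve that unrestricted problem here.

Linear codes are known to be optimal for sending a Gauss–Markov signal through white Gaussian noise with feedback [8, Ch. 16]. There the receiver stores its past at no cost, whereas here storage is noisy and is charged. Fox and Tishby studied phase transitions of information-limited controllers within the linear-Gaussian class [9]. Ganguli, Huh, and Sompolinsky used Fisher information to bound the memory of noisy networks with additive input [10]. Our Lemma 1 is Stam's inequality [11], and Lemma 2 is related to the Bobrovsky–Zakai bound [12]. The entropy balance is that of Refs. [6,7], and Sec. IV uses Föllmer's time-reversal argument [13].

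---

# Supplemental Material

## I. Review and Exact Solution of the Linear Problem

In this section, we recall the objective for linear controls and minimize it in closed form. Throughout Secs. I–III, $k:=1+\ell$, so that $X=\ell(1+sk)$.

### A. Optimal linear strategy

For $N=1$ and $v=ay-bz$ with $b>0$, the steady-state formulas of Ref. [1] read

$$J_M=sa^2+\frac{a^2}{1+b}+b,\qquad \mathrm{Var}(x|z)=\frac1{1+\ell},\qquad \ell=\frac{a^2b}{(1+b)^2+a^2}.$$

The conditional mean has error $(k+1/s)^{-1}$, so its gain is $G(\ell)$. We change variables from $(a^2,b)$ to $(\ell,r)\in(0,\infty)^2$ by

$$a^2=\frac{\ell k(1+r)^2}{r},\qquad b=kr+\ell .$$

Then $J_M=r+X(1+r)^2/r$. This is minimal at $r=\sqrt{X/(X+1)}$, where it equals $C(\ell)$. Hence every pair $(J_M,\Gamma)=(C(\ell),G(\ell))$ is achieved by a linear control. For $N>1$, the other variables are left uncontrolled.

### B. Phase boundary

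Put $\tau:=s\ell/(1+s)$. Equation (5) gives

$$X=\frac{(1+s)^2}{s}\tau(1+\tau)=\frac{C^2}{4(C+1)},\qquad G=\frac{s}{1+s}\,\frac{\tau}{1+\tau},\qquad \frac{d\log C}{d\log X}=\frac{C+1}{C+2}. \tag{S1}$$

Therefore

$$\frac{d}{d\tau}\log\frac CG=\frac1{\tau(1+\tau)}\left[\frac{(C+1)(1+2\tau)}{C+2}-1\right].$$

The bracket increases from $-1/2$ to $\infty$ and vanishes when $2\tau(C+1)=1$. Substituting this into Eq. (S1) gives Eq. (6). Thus

$$\min_{\ell>0}\frac{C(\ell)}{G(\ell)}=\delta_c,\quad\text{attained only at}\quad \ell_c=\frac{1+s}{2s(C_c+1)},\quad C(\ell_c)=C_c. \tag{S2}$$

The function $C^2(C+1)/(2C+3)$ is increasing and equals $4$ at $C=3$. Since $(1+s)^2/s\ge4$, we have $C_c\ge3$.

### C. Nonmonotonicity

By Eq. (S1), $\log X$ and $-\log G$ are convex in $(\log s,\log\tau)$, and $\log C$ is increasing and convex in $\log X$. Hence $\log(C/G)$ is jointly convex, and $\log\delta_c$ is convex in $\log s$. Its derivative is

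$$\frac{d\log\delta_c}{d\log s}=\frac1{1+s}\left[\frac{(C_c+1)(s-1)}{C_c+2}-1\right].$$

At $s=\sqrt5$, the cubic has the root $C_c=1+\sqrt5$, the derivative vanishes, and $\delta_c=22+10\sqrt5$. Moreover, $\delta_c\sim4/s^2$ as $s\to0$ and $\delta_c\sim4s$ as $s\to\infty$. This proves part 3 of Theorem 1.

## II. Information Balance of Additive Networks

In this section, we fix an arbitrary additive network in the environment (1) and derive three inequalities.

### A. Decomposition of the input

We absorb a constant into $f$ so that $\mathbb E\bar g=0$. Expand $\bar g=\sum_{n\ge1}a_nH_n$ in orthonormal Hermite polynomials, with $a_n\in\mathbb R^N$, and set

$$a:=a_1,\qquad P:=\frac12\sum_{n\ge2}n|a_n|^2,\qquad \sigma:=(1+s)^2-1 .$$

Since $\mathbb E[H_n(y/\sqrt{1+s})\mid x]=(1+s)^{-n/2}H_n(x)$, and since $((1+s)^n-1)/n$ increases with $n$,

$$\mathbb E|g(y)-\bar g(x)|^2=\sum_n\big((1+s)^n-1\big)|a_n|^2\ge s|a|^2+\sigma P,\qquad \mathbb E|\bar g|^2\le|a|^2+P. \tag{S3}$$

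### B. Entropy balance

We use the following standard result [13–15]. Let $q_t$ be a weakly continuous family of probability laws on $\mathbb R^n$ that solves $\partial_tq=\Delta q-\nabla\cdot(Bq)$. Suppose that $q_0$ is a nondegenerate Gaussian and that $\int_0^T\!\int|B|^2dq_t\,dt<\infty$. Then the Fisher information $I(q_t):=\int|\nabla\log q_t|^2dq_t$ is integrable on $[0,T]$, and the differential entropy satisfies

$$\mathcal H(q_T)-\mathcal H(q_0)=\int_0^T\Big[I(q_t)-\int B\cdot\nabla\log q_t\,dq_t\Big]dt. \tag{S4}$$

Let $p_t$ be the law of $(x_t,z_t)$. All conditional expectations below are taken at a fixed time. Define the scores

$$S:=\partial_x\log p_t(z|x),\qquad R:=\nabla_z\log p_t(z|x),\qquad R_0:=\mathbb E[R|z]=\nabla\log p_t(z).$$

They satisfy

$$\mathbb E[S|x]=0,\qquad \mathbb E[R|x]=0,\qquad \mathbb E[S-x\mid z]=0. \tag{S5}$$

For $0<\eta<1$, let $x^\eta:=\sqrt{1-\eta}\,x+\sqrt\eta\,\mathsf n$, where $\mathsf n$ is an independent standard Gaussian. The residual $\epsilon:=x-\sqrt{1-\eta}\,x^\eta$ has variance $\eta$. The density of $z$ given $x^\eta$ is a Gaussian average of $p_t(z|x)$. Differentiating either the density or the Gaussian kernel gives its scores:

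$$R^\eta=\mathbb E[R\mid x^\eta,z],\qquad \frac{S^\eta}{\sqrt{1-\eta}}=\mathbb E[S\mid x^\eta,z]=\frac1\eta\,\mathbb E[\epsilon\mid x^\eta,z]. \tag{S6}$$

We apply Eq. (S4) to three families:

- The law of $(x,z)$ has drift $(-x,u)$.
- The law of $z$ has drift $\mathbb E[u|z]$.
- The law of $(x^\eta,z)$ has drift $(-x^\eta,\mathbb E[u\mid x^\eta,z])$. This holds because the smoothing is the Ornstein–Uhlenbeck semigroup, which commutes with the generator of $x$ and with derivatives in $z$.

Finite cost implies $\mathbb E|z_T|^2=O(T^2)$, so all three entropies are at most $O(\log T)$. Equation (S4) and Young's inequality then give $\int_0^TI(p_t)dt=O(T)$. We can thus choose $T_m\to\infty$ with $I(p_{T_m})$ bounded. The other two families have no larger Fisher information, by Eq. (S6) and the definition of $R_0$. The inequality $\mathcal H\ge\frac n2\log(2\pi en/I)$ [11] bounds all three entropies from below at the times $T_m$. Hence the left side of Eq. (S4) is $o(T_m)$ in each case.

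Write $\langle Y\rangle:=\lim_mT_m^{-1}\int_0^{T_m}\mathbb EY_t\,dt$, with the limit taken along a fixed free ultrafilter, and $\|Y\|^2:=\langle|Y|^2\rangle$. This average is linear and positive, so the Cauchy–Schwarz inequality holds. Define

$$\ell:=\|S\|^2,\qquad j:=\|R\|^2,\qquad \mu:=-\langle SR\rangle\in\mathbb R^N .$$

Since $\partial_x\log p_t=S-x$ and $\langle xS\rangle=0$, and likewise for $x^\eta$, the three balances become

$$\langle u\cdot R\rangle=j+\ell,\qquad \langle u\cdot R_0\rangle=\|R_0\|^2,\qquad \langle u\cdot R^\eta\rangle=\|R^\eta\|^2+\|S^\eta\|^2. \tag{S7}$$

### C. Upper bound on the gain

**Lemma 1.** *We have $\|S^\eta\|^2\le(1-\eta)\ell/(1+\eta\ell)$ and $\Gamma\le G(\ell)$.*

*Proof.* By Eq. (S5), $S$ is orthogonal to $\epsilon$. Combining the two expressions in Eq. (S6) with weights $\lambda$ and $1-\lambda$ gives

$$\frac{\|S^\eta\|^2}{1-\eta}\le\min_\lambda\Big[\lambda^2\ell+\frac{(1-\lambda)^2}{\eta}\Big]=\frac{\ell}{1+\eta\ell}.$$

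For $\eta=s/(1+s)$, we may take $x^\eta=y/\sqrt{1+s}$, and then $\epsilon=x-\mathbb E[x|y]$. No estimator improves on the conditional mean. Therefore

$$\Gamma\le\|\mathbb E[\epsilon\mid y,z]\|^2\le\frac{\eta^2\ell}{1+\eta\ell}=G(\ell).\qquad\square$$

### D. A Riccati-type inequality

**Lemma 2.** *We have $\ell k\le a\cdot\mu-|\mu|^2+P/2$.*

*Proof.* The difference $V:=R-R^\eta$ is orthogonal to all functions of $(x^\eta,z)$. Subtracting the third identity of Eq. (S7) from the first gives

$$\ell-\|S^\eta\|^2=\langle u\cdot V\rangle-\|V\|^2. \tag{S8}$$

By this orthogonality, we may replace $u=\bar g+f$ here by $\bar g-\mathbb E[\bar g\mid x^\eta]=a\epsilon+W$, where

$$W:=\sum_{n\ge2}a_n\big[H_n(x)-(1-\eta)^{n/2}H_n(x^\eta)\big].$$

The vector $W$ is orthogonal to $\epsilon$, and $\|W\|^2=\sum_{n\ge2}|a_n|^2[1-(1-\eta)^n]\le2\eta P$.

Write $V=\mu_\eta\epsilon+V'$ with $\mu_\eta:=\langle\epsilon V\rangle/\eta$. The right side of Eq. (S8) is

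$$\eta\,(a\cdot\mu_\eta-|\mu_\eta|^2)+\langle W\cdot V'\rangle-\|V'\|^2,$$

and the last two terms sum to at most $\|W\|^2/4$. By Lemma 1, the left side is at least $\eta\ell k/(1+\eta\ell)$. Hence

$$\frac{\ell k}{1+\eta\ell}\le a\cdot\mu_\eta-|\mu_\eta|^2+\frac P2 .$$

It remains to let $\eta\to0$. Equations (S5) and (S6) give

$$\mu_\eta=-\langle\epsilon R^\eta\rangle/\eta=-\langle SR^\eta\rangle=\mu+\langle SV\rangle .$$

Since both sides of Eq. (S8) are nonnegative, $\|V\|\le\|a\epsilon+W\|=O(\sqrt\eta)$. Thus $\mu_\eta\to\mu$. $\square$

### E. Lower bounds on the cost

For real parameters $\theta,\zeta,\nu$, put $c:=\sqrt{1+\theta^2}$ and

$$K:=2(c+\theta)(c+\zeta)=(c+\theta+\zeta)^2+1-\zeta^2,\qquad L:=K\ell+\nu\ell k,$$

$$\mathcal Q:=(X-\theta^2\ell^2)|a|^2-(L-2\theta\zeta\ell)\,a\cdot\mu+(1+L-\zeta^2)|\mu|^2 .$$

**Lemma 3.** *If $\ell>0$, $\theta\ge0$, $0\le\zeta\le1$, and $\nu\ge0$, then*

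$$J_M\ge L+\Big(\sigma-\theta^2-\frac\nu2\Big)P+\frac{\mathcal Q}{\ell k}. \tag{S9}$$

*Proof.* Let $u_0:=u-\mathbb E[u|z]+R_0$. The second identity of Eq. (S7) implies $\|R_0\|\le\|\mathbb E[u|z]\|$, so $\|u_0\|\le\|u\|$. By Eq. (S3),

$$J_M=\|u\|^2+\mathbb E|g-\bar g|^2\ge\|u_0\|^2+s|a|^2+\sigma P. \tag{S10}$$

The first two identities of Eq. (S7) give $\langle u_0\cdot R\rangle=j+\ell$. By additivity, $f_0:=u_0-\bar g$ is a function of $z$ alone at each time. Using $\mathbb E[u_0|z]=\mathbb E[R|z]$ and then $\langle\bar g\cdot R\rangle=0$, we obtain

$$\langle u_0\cdot f_0\rangle=\langle R\cdot f_0\rangle=\langle R\cdot u_0\rangle=j+\ell. \tag{S11}$$

In particular, $\|f_0\|^2=\|\bar g\|^2-\|u_0\|^2+2(j+\ell)$.

Now set $Y:=cu_0+\theta f_0-(c+\theta+\zeta)R$. Expanding the square with Eq. (S11) gives

$$\|Y\|^2=\|u_0\|^2+\theta^2\|\bar g\|^2-K\ell-(1-\zeta^2)j. \tag{S12}$$

By Eq. (S5), we have $\|S-x\|^2=k$ and $\langle(S-x)Y\rangle=-ca+(c+\theta+\zeta)\mu$. The Cauchy–Schwarz inequality, applied to each component, gives

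$$\|Y\|^2\ge\frac{|ca-(c+\theta+\zeta)\mu|^2}{k},\qquad j\ge\frac{|\mu|^2}{\ell}.$$

Combining these with Eqs. (S3), (S10), and (S12), we find

$$J_M\ge K\ell+(s-\theta^2)|a|^2+(\sigma-\theta^2)P+\frac{|ca-(c+\theta+\zeta)\mu|^2}{k}+\frac{(1-\zeta^2)|\mu|^2}{\ell}.$$

From the right side we subtract $\nu(a\cdot\mu-|\mu|^2+P/2-\ell k)$, which is nonnegative by Lemma 2. Collecting terms with $2c(c+\theta+\zeta)=K-2\theta\zeta$ gives Eq. (S9). $\square$

We will also need the discriminant of $\mathcal Q$ when $\nu=0$. In that case $(L-2\theta\zeta\ell)^2=4c^2\ell\,[L-(1-\zeta^2)\ell]$. Hence, for all real $\theta$ and $\zeta$,

$$4(X-\theta^2\ell^2)(1+L-\zeta^2)-(L-2\theta\zeta\ell)^2=4\ell k\big[(1+s)(1-\zeta^2)-(\theta^2-s)L\big]. \tag{S13}$$

## III. Global Optimality of the Linear Strategy

In this section, we choose the parameters of Lemma 3 as functions of $\ell>0$ and complete the proof of Theorem 1.

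Write $C=C(\ell)$ and $w:=1+\sqrt{1+1/X}>2$, so that

$$2Xw=C,\qquad Xw^2=1+C. \tag{S14}$$

Both $C$ and $w\ell$ increase from $0$ to $\infty$ with $\ell$. Let $\ell_a$ be the unique solution of

$$sC+\sigma w^2\ell^2=1. \tag{S15}$$

At $\ell_c$ we have $w\ell_c=(1+s)/(sC_c)$. By Eq. (6), the left side of Eq. (S15) then equals

$$1+\frac{sC_c(2C_c+3)+s(C_c+1)-1}{2C_c+3}.$$

Equation (6) also gives $sC_c^2>2$, so this exceeds $1$. Therefore $\ell_a<\ell_c$.

### A. The case $\ell\ge\ell_a$

We show that $J_M\ge C(\ell)$. For $\theta\ge0$, choose

$$\zeta=\theta w\ell,\qquad \nu=\nu(\theta):=\frac{C-K\ell}{\ell k}.$$

Then $L=C$, and Eq. (S14) gives

$$\mathcal Q=(X-\theta^2\ell^2)\,|a-w\mu|^2. \tag{S16}$$

For $\theta\le\theta_1:=1/(w\ell)$, we have $\zeta\le1$ and $X-\theta^2\ell^2\ge C/w^2>0$. By Lemma 3, it suffices to find $\theta\in[0,\theta_1]$ with $\nu\ge0$ and $\theta^2+\nu/2\le\sigma$.

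The function $\nu(\theta)$ decreases strictly to $-\infty$, and $\nu(0)>0$ because $C>4\ell$. Let $\theta_0$ be its zero. The form (S16) has zero discriminant, so Eq. (S13) gives

$$(1+s)(1-\theta_0^2w^2\ell^2)=(\theta_0^2-s)\,C .$$

Since $\sigma-s=s(1+s)$, it follows that $\theta_0^2\le\sigma$ exactly when $\ell\ge\ell_a$, with equality at $\ell_a$. If $\theta_0\le\theta_1$, we take $\theta=\theta_0$ and are done.

Otherwise we take $\theta=\theta_1$, so that $\nu>0$ and $\zeta=1$. Equation (S14) gives

$$\frac{C}{2\ell}=\theta(C+1),\qquad \theta C=2(1+sk),\qquad \theta^2\ell=\frac\theta w\le\frac\theta2 .$$

Also $K/2=(c+\theta)(c+1)\ge2+2\theta+\theta^2$. Therefore

$$k\Big(\theta^2+\frac\nu2\Big)=\theta^2+\theta^2\ell+\frac{C}{2\ell}-\frac K2\le2sk-\frac\theta2\le\sigma k,$$

as required.

### B. The case $\ell<\ell_a$

We show that $J_M\ge\delta_cG(\ell)$. Take $\nu=0$ and $\theta^2=\sigma$, so that $c=1+s$, and regard $K$ as a function of $\zeta$.

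Let $\zeta_a\in(0,1)$ be the value of $\sqrt\sigma\,w\ell$ at $\ell_a$. Since $\theta_0^2=\sigma$ at $\ell_a$, Eq. (S15) gives

$$sK(\zeta_a)\ell_a=sC(\ell_a)=1-\zeta_a^2 .$$

The function $(1-\zeta^2)/(sK(\zeta))$ decreases from $\ell_a$ to $0$ on $[\zeta_a,1]$. We can thus choose $\zeta\in(\zeta_a,1)$ with $sK\ell=1-\zeta^2$.

For this choice the discriminant (S13) vanishes, and the coefficient of $|\mu|^2$ is positive. Hence $\mathcal Q\ge0$, and Lemma 3 gives $J_M\ge K\ell$. Consequently,

$$\frac{J_M}{G(\ell)}\ge\frac{1+s}{s^2}\,K\,(c+s\ell)=\frac{1+s}{s^2}\big[cK(\zeta)+1-\zeta^2\big].$$

The bracket has derivative $2c(c+\theta)-2\zeta>0$. The right side is therefore at least its value at $\zeta_a$, which is $C(\ell_a)/G(\ell_a)\ge\delta_c$.

### C. Proof of Theorem 1

By Lemma 1, Eq. (S2), and the two cases above, every additive network satisfies

$$\Gamma\le G(\ell),\qquad J_M\ge\delta_cG(\ell),\qquad\text{and}\quad J_M\ge C(\ell)\ \text{ if }\ell\ge\ell_c .$$

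The cost bounds are trivial when $\ell=0$.

If $\delta\le\delta_c$, then $J-J_0\ge(1-\delta/\delta_c)J_M\ge0$. Thus $v=0$ is optimal, and every minimizer has $J_M=0$ when $\delta<\delta_c$. At $\delta=\delta_c$, the linear strategy with $\ell=\ell_c$ is also optimal.

If $\delta>\delta_c$, a network with $\ell<\ell_c$ has

$$J-J_0\ge-(\delta-\delta_c)G(\ell)>C(\ell_c)-\delta G(\ell_c),$$

so it is not optimal. A network with $\ell\ge\ell_c$ has $J_M\ge C_c$ and $J-J_0\ge C(\ell)-\delta G(\ell)$. The function $C-\delta G$ is continuous and tends to infinity, so it has a minimum, and Sec. I A realizes this minimum by a linear control. This proves parts 1 and 2. $\square$

## IV. Discontinuity in General Environments

In this section, we prove Theorem 2. We use the transportation lemma [16]: if a variable is sub-Gaussian with parameter $\varsigma^2$ under a law $\pi$, then its means under $\pi'$ and $\pi$ differ by at most $\sqrt{2\varsigma^2\,\mathrm{KL}(\pi'\|\pi)}$.

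Fix a network, a window length $T>0$, and a time $t>T$. Shift the coupling of (H2) so that its present time is $t$. Put

$$\Xi_T:=\int_T^\infty d(x_{t-r},x'_{t-r})^2dr,\qquad \Xi:=\Xi_0 .$$

The laws of these variables do not depend on $t$. Let $\pi_x$ and $\pi_{x'}$ be the laws of the memory at time $t$ when Eq. (3) is driven by the fixed paths $x$ and $x'$.

### A. Reduction to two input paths

By (H1) and the transportation lemma, the best gain at time $t$ satisfies

$$\Gamma_t:=\mathbb E\big(\mathbb E[x_t|y_t,z_t]-\mathbb E[x_t|y_t]\big)^2\le2\varsigma^2\,\mathcal I(x_t;z_t\mid y_t),$$

where $\mathcal I$ denotes mutual information. Given $(x_t,y_t)$, the average of $\pi_x$ is the conditional law of $z_t$. By (H2), the corresponding average of $\pi_{x'}$ depends only on $y_t$. The mutual information is therefore at most the mean divergence between these two averages. Joint convexity of the divergence gives

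$$\Gamma_t\le2\varsigma^2\,\mathbb E\,\mathrm{KL}(\pi_x\|\pi_{x'}). \tag{S17}$$

### B. A cheap network holds little information about its own noise

Fix the path $x'$, and let $z$ be driven by it. In this subsection and the next, $\mathbb E'$ denotes the average over $z_0$ and $\xi$ only. Let $\mathcal H_r$ be the entropy of $z_r$, and let $U_t:=\int_{t-T}^t\mathbb E'|u_r|^2dr$.

**Lemma 4.** *For every deterministic $h$ with $\int_{t-T}^t|h|^2dr=1$,*

$$\mathbb E'\Big(\mathbb E'\Big[\int_{t-T}^th\cdot d\xi\ \Big|\ z_t\Big]\Big)^2\le m_t:=2U_t+4(\mathcal H_t-\mathcal H_{t-T}).$$

*After averaging over $x'$, the upper long-time average of $\mathbb Em_t$ is at most $2TJ_M$.*

*Proof.* Let $\mathsf W$ be the path measure of $\sqrt2$ times Brownian motion on $[t-T,t]$, started from Lebesgue measure. It is invariant under time reversal. By Girsanov's theorem, the path of $z$ has relative entropy $-\mathcal H_{t-T}+U_t/4$ with respect to $\mathsf W$ [13].

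Disintegrate both measures at the final point instead of the initial one. The mean divergence between the two path laws given $z_t$ is then

$$\mathcal K_t=U_t/4+\mathcal H_t-\mathcal H_{t-T}\ge0. \tag{S18}$$

The entropies here are finite. Second moments bound them from above, with $\mathbb E\mathcal H_t\le O(\log(2+t))$. Equation (S18) on the window $[0,t]$ gives the lower bound $\mathcal H_t\ge\mathcal H_0-\frac14\int_0^t\mathbb E'|u_r|^2dr$.

By density, we may take $h$ smooth. Under $\mathsf W(\cdot\mid z_t)$, the variable $\int h\cdot dz/\sqrt2$ is standard Gaussian. By the transportation lemma, its true conditional mean given $z_t$ has mean square at most $2\mathcal K_t$. Moreover,

$$\int h\cdot d\xi=\frac1{\sqrt2}\int h\cdot dz-\frac1{\sqrt2}\int h\cdot u\,dr,$$

and the last term has mean square at most $U_t/2$. This gives the bound $4\mathcal K_t+U_t=m_t$.

In the time average, the entropy differences telescope and contribute at most zero in the limit. Since $x'$ has the law of $x$ and $\mathbb E|u|^2\le\mathbb E|v|^2$, the last claim follows. $\square$

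### C. The input acts as a shift of the noise

Fix both paths, and put $\Delta_r:=\bar g(x_r)-\bar g(x'_r)$ and

$$Z:=\frac1{\sqrt2}\int_0^t\Delta_r\cdot d\xi_r,\qquad \lambda^2:=\mathbb E'Z^2=\frac12\int_0^t|\Delta_r|^2dr .$$

Since $\mathbb E|g-\bar g|^2\le J_M$, Eq. (7) gives $\lambda^2\le J_M\Xi/2$.

By additivity, $z_t$ is a fixed function of $z_0$ and the path $\int\bar g\,dr+\sqrt2\,\xi$. The Cameron–Martin theorem therefore gives

$$\frac{d\pi_x}{d\pi_{x'}}(z_t)=\mathbb E'\big[e^{Z-\lambda^2/2}\mid z_t\big],\qquad \mathrm{KL}(\pi_x\|\pi_{x'})\le\frac{\lambda^2}2. \tag{S19}$$

Suppose that $\lambda\le1$. We split $e^{Z-\lambda^2/2}-1$ into three terms.

- The part of $Z$ from $[0,t-T]$ has mean square at most $J_M\Xi_T/2$.
- The part of $Z$ from $[t-T,t]$ has a conditional mean given $z_t$ whose mean square is at most $\lambda^2\min(1,m_t)$, by Lemma 4.
- The remainder has mean square $e^{\lambda^2}-1-\lambda^2\le\lambda^4$.

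Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain

$$\mathrm{KL}(\pi_x\|\pi_{x'})\le\frac32J_M\big[\Xi_T+\Xi\min(1,m_t)+\Xi\min(1,\lambda^2)\big]. \tag{S20}$$

For $\lambda>1$, the same inequality follows directly from Eq. (S19).

### D. Proof of Theorem 2

On $\{\Xi>T\}$, the last two terms in the bracket of Eq. (S20) sum to at most $2\Xi$. On $\{\Xi\le T\}$, they sum to at most $Tm_t+T^2J_M/2$. Insert these bounds into Eq. (S17), average over $t$, and apply Lemma 4. This gives $\Gamma\le J_M\varphi(J_M)$ with

$$\varphi(\varepsilon):=3\varsigma^2\inf_{T>0}\Big\{\mathbb E\,\Xi_T+2\,\mathbb E[\Xi;\ \Xi>T]+3T^2\varepsilon\Big\}.$$

Letting $T\to0$ shows that $\varphi\le9\varsigma^2\,\mathbb E\,\Xi$. By (H2), the first two terms vanish as $T\to\infty$, so $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$. This proves Eq. (8).

A network that beats the memoryless strategy has $\varphi(J_M)>1/\delta$, which gives $c_\delta$. Boundedness of $\varphi$ gives $\delta_c>0$, and one network with $\Gamma>0$ gives $\delta_c<\infty$. The equality in Eq. (9) holds by the definition of $\delta_c$.

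Finally, take networks with $J_M/\Gamma\to\delta_c$. They eventually beat the memoryless strategy at $2\delta_c$, so their gains satisfy $\Gamma\ge\Gamma_c:=c_{2\delta_c}/(2\delta_c)$. Passing to the limit in $J-J_0=-\Gamma\,(\delta-J_M/\Gamma)$ gives the inequality in Eq. (9). $\square$

## V. Phase Transition with respect to Environmental Correlations

In this section, we prove Theorem 3. For Gaussian sensors we write $\eta:=s/(1+s)$.

### A. Short-range environments

In cases (a) and (b), the posterior is Gaussian with variance $\eta$, so (H1) holds with $\varsigma^2=\eta$. By Eq. (S3) and the Cauchy–Schwarz inequality, Eq. (7) holds with

$$d(x,x')^2=\sum_{n\ge1}\frac{[H_n(x)-H_n(x')]^2}{(1+s)^n-1}.$$

Let $x_0'$ be a fresh sample from the posterior given $y_0$. Its correlation with $x_0$ is $1-\eta$.

In case (a), set $x'_r:=x_r+\rho(r)(x_0'-x_0)$. The process $x_r-\rho(r)x_0$ is independent of $(x_0,y_0,x_0')$. Hence $x'$ is a copy of $x$ with the required conditional independence. The pair $(x_{-t},x'_{-t})$ is Gaussian with correlation $1-\eta\kappa(t)$, where $\kappa:=\rho^2$.

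In case (b), replace the value of $x$ since the last change point by $x_0'$. The two paths differ at time $-t$ with probability $\kappa(t):=e^{-t/t_*}$.

In both cases, $\int_0^\infty\kappa\,dt=t_*$ and

$$\mathbb E[H_n(x_{-t})-H_n(x'_{-t})]^2\le2n\eta\,\kappa(t).$$

This proves (H2). These differences are orthogonal for different $n$, and $s\sum_n n|a_n|^2\le J_M$ by Eq. (S3). Hence $\mathbb E\lambda^2\le\eta t_*J_M/s$. Equations (S17) and (S19) then give $\Gamma\le\eta^2t_*J_M/s$, which is the lower bound in Eq. (10).

In case (c), $x$ is bounded, so (H1) holds. Let $o>0$ be the smallest overlap $\int\min\{p(dy|x),p(dy|x')\}$ between two sensor laws. Then

$$o\,|\bar g(x)-\bar g(x')|^2\le2\,\mathbb E[|g-\bar g|^2\mid x]+2\,\mathbb E[|g-\bar g|^2\mid x'].$$

Thus $d$ may be taken to be a constant times $\mathbf 1\{x\ne x'\}$. Run an independent stationary copy of the time-reversed chain until it meets $x$, and let the two agree afterwards. This copy is independent of $(x_0,y_0)$, and the meeting time has finite mean. This proves (H2).

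### B. Slow linear memories and the case $\alpha<1/2$

Consider a Gaussian sensor and an environment with standard Gaussian marginal and continuous correlation $\rho$. For a linear readout $Z$ of a stable linear network, the best estimator of the form $\mathbb E[x|y]+\mathrm{const}\cdot Z$ has gain

$$\Gamma=\eta^2\,\mathrm{Cov}(x,Z)^2/\mathrm{Var}\,Z . \tag{S21}$$

Let $\hat\rho(b):=\int_0^\infty e^{-bt}\rho(t)dt$. The spectral representation of $\rho$ gives $0<b\hat\rho(b)\le1$. The one-variable control $v=\sqrt b\,y-bz$ has

$$\mathrm{Cov}(x,z)=\sqrt b\,\hat\rho(b),\qquad \mathrm{Var}\,z=\frac{1+b\hat\rho(b)}b\le\frac2b,\qquad J_M\le(2+s)b .$$

Therefore

$$\frac{\Gamma}{J_M}\ge\frac{\eta^2}{2(2+s)}\,b\,\hat\rho(b)^2>0 .$$

This proves $\delta_c<\infty$ in Eq. (10). If $\rho\sim At^{-\alpha}$ with $\alpha<1/2$, then $b\hat\rho(b)^2$ diverges like $b^{2\alpha-1}$ as $b\to0$, so $\delta_c=0$. If $\alpha>1/2$, case (a) applies and $\delta_c>0$.

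### C. The marginal case $\alpha=1/2$

Here we use many variables. Let $\psi(t):=\sum_{i=1}^N2^ie^{-4^it}$. Then

$$\int_0^\infty\psi(t)\,t^{-1/2}dt=N\sqrt\pi,\qquad \int_0^\infty\psi^2dt\le\sum_{i,i'}2^{-|i-i'|}\le3N .$$

Choose $\gamma>0$ so small that $\Psi:=(\psi,\gamma\psi',\dots,\gamma\psi^{(N-1)})$ satisfies $\int_0^\infty|\Psi|^2dt\le4N$. This vector solves $\Psi'=-B^\top\Psi$ for a matrix $B$ with eigenvalues $4,\dots,4^N$.

Consider $v=a\,y\,\mathbf e_1-\varepsilon Bz$, where $\mathbf e_1$ is the first basis vector and $a^2=\varepsilon^{3/4}$. In the steady state, the readout $Z:=\Psi(0)\cdot z_t$ is

$$Z=a\int_{-\infty}^t\psi(\varepsilon(t-r))\,x_r\,dr+\sqrt2\int_{-\infty}^t\Psi(\varepsilon(t-r))\cdot d\xi_r .$$

As $\varepsilon\to0$ at fixed $N$,

$$\mathrm{Cov}(x_t,Z)\sim aAN\sqrt{\pi/\varepsilon},\qquad \mathrm{Var}\,Z\le\frac{8N}\varepsilon+O(a^2\varepsilon^{-3/2})=\frac{8N+o(1)}{\varepsilon}.$$

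The same estimate gives $\mathbb E|z|^2=O(1/\varepsilon)$. Hence $\mathbb E|\varepsilon Bz|^2=O(\varepsilon)=o(a^2)$, and $J_M\sim(1+s)a^2$. By Eq. (S21),

$$\liminf_{\varepsilon\to0}\frac\Gamma{J_M}\ge\frac{\pi\eta^2A^2N}{8(1+s)}.$$

Since $N$ is arbitrary, $\delta_c=0$. This completes the proof of Theorem 3. $\square$

## VI. Necessity of Additive Input

In this section, we show that the form (2) cannot be dropped. Take the environment (1) with $s=1$, for which Eq. (6) gives $C_c=3$ and $\delta_c=54$. Consider the gated control $v=\varepsilon y\sin z$, and let $\langle\cdot\rangle$ denote the stationary average of the ergodic diffusion $(x,\,z\bmod2\pi)$.

Applying the generator to $\cos2z$ and to $(x^2-1)\cos2z$ shows that both have mean $O(\varepsilon)$. Applying it to $x\cos z$ then gives

$$\langle x\cos z\rangle=-\frac\varepsilon2\langle x^2\sin^2z\rangle=-\frac\varepsilon4+O(\varepsilon^2).$$

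With the estimator $\hat x=y/2-(\varepsilon/4)\cos z$, it follows that

$$\Gamma=\frac{\varepsilon^2}{32}+O(\varepsilon^3),\qquad J_M=\varepsilon^2+O(\varepsilon^3).$$

The gain is of the same order as the cost, so Eq. (8) fails. At $\delta=50$, for example, this control beats the memoryless strategy for small $\varepsilon$, whereas by Theorem 1 no additive network does.
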